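# Nonconvergence of the Iterates of a Derivative-Free Descent Method on a Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Lu proved that the derivative-free descent method of Hu, Huang and Chen, built on the NCP-functions $\phi_{\theta p}$, converges linearly for $p\ge2$ on smooth strongly monotone complementarity problems. We ask which solution the method selects when there are many. We consider skew-symmetric linear problems with a nondegenerate spectral decomposition and a bounded solution set containing a positive vector, and we start the method near a positive solution. For every $p>1$, any limit of the iterates is a weighted center of the solution set. In rank two the iterates converge to one such center, which does not depend on the starting point. In rank four, for $p\ge2$ and under three explicit conditions, the iterates do not converge from most of these starting points, although they are bounded and the merit function tends to zero. The obstruction is that backtracking restricts the steplengths to a geometric sequence. A single linear program with three variables and two constraints exhibits this failure for every $p\ge2$ and all admissible values of the other four parameters.

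**Key words:** Complementarity problems, derivative-free descent method, nonconvergence, weighted analytic center, averaging.

**AMS subject classifications:** 90C33, 65K10, 34C29

## 1 Introduction

Given $F:\Re^n\to\Re^n$, the nonlinear complementarity problem (NCP) asks for $x\ge0$ with $F(x)\ge0$ and $x^TF(x)=0$. For $p>1$ and $\theta\in(0,1]$, Hu, Huang and Chen [11] introduced
$$\phi_{\theta p}(a,b)=\big[\theta(|a|^p+|b|^p)+(1-\theta)|a-b|^p\big]^{1/p}-a-b$$
and the merit function
$$\Psi(x)=\sum_{i=1}^n\psi(x_i,F_i(x)),\qquad \psi=\tfrac12\phi_{\theta p}^2,$$
whose zeros are the solutions of the NCP. The choice $\theta=1$, $p=2$ gives the Fischer–Burmeister merit function.

Descent methods that decrease such functions without using the Jacobian of $F$ were studied in [7, 8, 11, 12, 15]. The method of [11] shortens the step and changes the direction in the same backtracking loop, following Yamada, Yamashita and Fukushima [15]. For their own merit function, these authors proved that accumulation points are solutions if $F$ is monotone, and that convergence is linear if $F$ is strongly monotone. Gu and Lu [9] proved linear convergence for $\Psi$ when $p\ge2$, $F$ is strongly monotone, and $F$ and $\nabla F$ are Lipschitz continuous.

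Strong monotonicity makes the solution unique. When the solutions are not isolated, *which of them does the method select?* We know of no result that identifies the limit in this case or decides whether one exists.

We study this question for skew-symmetric problems, the class containing the optimality conditions of linear programs. Under Assumption A below, and for starting points near a positive solution, we prove the following.

- Every limit of the iterates is a weighted center of the solution set. In rank two the iterates converge to a center determined by the problem and by $(\theta,p)$ (Theorem 3.1).
- In rank four, under the further Assumption B, which includes $p\ge2$, the iterates do not converge if the initial residual has comparable components in the two invariant planes (Theorem 3.2).

Section 4 verifies these assumptions, for all $p\ge2$ and all other parameters, on the linear program
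$$\min\ 2\xi_1+3\xi_2-2\xi_3\quad\text{s.t.}\quad \xi_1+\xi_2+\xi_3\ge15,\quad \xi_1+2\xi_2-3\xi_3\ge0,\quad \xi\ge0. \tag{1.1}$$

Nonconvergent iterates are known for other first-order methods on specially constructed smooth convex functions [5, 6]. Here the data are linear, and the failure occurs on an open set of starting points. For rational $p$ the merit function is semialgebraic, but the convergence theory of [3] does not apply, because the steplengths tend to zero and its relative error condition fails.

Weighted centers are familiar as limits of interior-point trajectories [1]. A drift along a manifold of minimizers, driven by fast oscillations, was found for normalized gradient descent in [2]. Our proofs use classical averaging [14], comparison with a differential inclusion [4], Rüssmann's small-divisor estimate [13], and the idea of mutual invasibility from population dynamics [10].

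Section 2 states the algorithm and the assumptions. Section 3 contains the main results, Section 4 treats (1.1), and Section 5 gives some remarks.

Norms are Euclidean, and $e_i$ is the $i$th unit vector. Powers and absolute values of vectors are taken componentwise. The letter $C$ denotes positive constants, and $f\asymp g$ means that $f/g$ lies between two such constants. For $v>0$, $\lfloor v\rfloor_\gamma$ is the largest integer power of $\gamma$ not exceeding $v$.

## 2 Preliminaries

Let $\nabla_a\Psi(x)$ and $\nabla_b\Psi(x)$ be the vectors with entries $\psi_a(x_i,F_i(x))$ and $\psi_b(x_i,F_i(x))$, where subscripts denote partial derivatives. We run the method of [9, 11] with tolerance zero.

**Algorithm 2.1**

**Step 0** Fix $p>1$, $\theta\in(0,1]$ and $\sigma,\gamma,\eta\in(0,1)$ with $\gamma<\eta$. Choose $x^0$ and put $k=0$.

**Step 1** Stop if $\Psi(x^k)=0$.

**Step 2** Write $d^k(\epsilon)=-\nabla_b\Psi(x^k)-\epsilon\nabla_a\Psi(x^k)$. Let $t_k$ be the least integer $t\ge0$ with
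$$\Psi(x^k+\gamma^td^k(\eta^t))\le(1-\sigma\gamma^{2t})\Psi(x^k). \tag{2.1}$$

**Step 3** Put $s_k=\gamma^{t_k}$ and $x^{k+1}=x^k+s_kd^k(\eta^{t_k})$. Increase $k$ and return to Step 1.

Two constants of the family $\phi_{\theta p}$ will matter:
$$\kappa=2-\theta,\qquad q=\begin{cases}p,&\theta=1,\\ \min\{p,2\},&\theta<1.\end{cases}$$

Let $F(x)=M(x-\bar x)$ with $M^T=-M\neq0$ and $\bar x>0$. Since $\langle x-\bar x,F(x)\rangle=0$, every solution satisfies $\langle\bar x,F(x)\rangle=0$. Hence the solution set is $S=\{x\ge0: F(x)=0\}$, with relative interior $S^\circ=\{x\in S:x>0\}$. Let $P$ be the orthogonal projector onto $\ker M$. We call an index $i$ *free* if $Pe_i\ne0$, that is, if $x_i$ is not constant on $S$.

**Assumption A.** The map $F$ has the above form, $S$ is bounded, and the nonzero eigenvalues $\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_m$ of $M$ are simple ($\omega_j>0$). If $P_j$ is the orthogonal projector onto the invariant plane of $\pm\mathrm i\omega_j$, then $\pi_{ji}:=\|P_je_i\|^2>0$ for all $j$ and all free $i$.

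This assumption is in force from now on. Write $\pi_j=(\pi_{ji})_i$. Let $\mathcal R$ be the range of $M$ and $\Sigma$ its unit sphere. To a point $x$ we associate
$$u=\bar x+P(x-\bar x),\qquad y=F(x),\qquad r=\|y\|,\qquad \hat y=y/r.$$
Then $\|x-u\|\asymp r$. Also, with phases $\varphi_{ji}$ depending on $y$,
$$(e^{-tM}y)_i=\sum_j\|P_jy\|\sqrt{\pi_{ji}}\cos(\omega_jt+\varphi_{ji}). \tag{2.2}$$

For $u\in S^\circ$ and $w\in\Re^n$ put
$$V_w(u)=\sum_i w_iu_i^{1-q}Pe_i .$$
Let $\mathcal W$ be the set of the means of $|y|^q$ under the probability measures on $\Sigma$ that are invariant under $e^{tM}$. Let $\Gamma_q$ be the mean of $|\cos|^q$.

**Lemma 2.1** *(i) The set $\mathcal W$ is compact and convex, contains each $\Gamma_q\pi_j^{q/2}$, and its elements are positive at the free indices. It is a single point if $m=1$, and equals $\frac12\operatorname{conv}\{\pi_1,\dots,\pi_m\}$ if $q=2$. As $L\to\infty$, the distance from $L^{-1}\int_0^L|e^{-tM}y|^q\,dt$ to $\mathcal W$ tends to zero uniformly in $y\in\Sigma$.*

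*(ii) For $w\in\mathcal W$, the field $V_w$ has a unique zero $c(w)\in S^\circ$. Uniformly in $w$,*
$$\langle V_w(u),u-c(w)\rangle\le-C^{-1}\|u-c(w)\|^2\qquad(u\in S^\circ). \tag{2.3}$$

**Proof:** (i) The invariant probability measures form a compact convex set. It contains the uniform measure on the unit circle of each invariant plane, and every limit of occupation measures of orbits whose length tends to infinity. If $w_i=0$, then (2.2) vanishes identically for some $y\in\Sigma$. This is impossible for free $i$, because the $\omega_j$ are distinct. The two special cases follow from (2.2).

(ii) The field $V_w$ is the gradient along $S$ of $\sum_iw_i\int_1^{u_i}v^{1-q}dv$. This function is strongly concave on the bounded set $S^\circ$, uniformly in $w$. At the relative boundary it equals $-\infty$ or has infinite inward slope, so its maximizer lies in $S^\circ$. □

**Definition 2.1** *The set of centers is $\mathcal C=\{c(w):w\in\mathcal W\}$. We write $c^j=c(\Gamma_q\pi_j^{q/2})$.*

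For $q=2$, the point $c(w)$ is the weighted analytic center, the maximizer of $\sum_i w_i\log u_i$ over $S^\circ$.

When $m=2$ and both components of $y$ are nonzero, we put $z=\log(\|P_1y\|/\|P_2y\|)$. The numbers $\rho_j=\|P_j\hat y\|$ are functions of $z$. Let $\mathbb E_z$ be the uniform average over the torus $\{y\in\Sigma:\|P_jy\|=\rho_j,\ j=1,2\}$.

**Assumption B.** We have $m=2$, $p\ge2$, and:

**(B1)** For every $\delta>0$ there is $C$ such that $|\nu\cdot\omega|\ge C^{-1}\|\nu\|^{-1-\delta}$ for all $\nu\in\mathbb Z^2\setminus\{0\}$.

**(B2)** $c^1\ne c^2$.

**(B3)** For $(j,l)=(1,2)$ and $(j,l)=(2,1)$,
$$\frac{q+2}{2}\sum_i(c^j_i)^{-q}\pi_{ji}^{q/2}\pi_{li}\;<\;\min\Big\{1,\frac{\omega_l^2}{\omega_j^2}\Big\}\sum_i(c^j_i)^{-q}\pi_{ji}^{q/2+1}.$$

Condition (B1) holds for almost every ratio $\omega_1/\omega_2$. It implies, by Weyl's theorem, that time averages of a continuous function along $e^{-tM}$ converge uniformly to its torus averages. Condition (B3) will prevent either component of $y$ from becoming negligible relative to the other.

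## 3 The Limiting Behavior of the Iterates

We first analyze one iteration. We then derive an averaged system, and finally prove the two theorems. Estimates refer to $r\to0$. They are uniform for $u$ in a compact subset of $S^\circ$ and, where $z$ is involved, for bounded $z$.

Firstly, we expand the merit function and locate the accepted step.

**Lemma 3.1** *The function $\psi$ is $C^2$ near the ray $\{a>0,\ b=0\}$, with Hessian $\operatorname{diag}(0,\kappa^2)$ on the ray. There is $\beta>0$ such that, as $b\to0$ and locally uniformly in $a>0$,*
$$\psi_a=(q-1)\beta a^{-q}b|b|^q+o(|b|^{q+1}),\qquad \psi_b=\kappa^2b-(q+1)\beta a^{1-q}|b|^q+o(|b|^q).$$
*If $p\ge2$, then $\psi_b=\kappa^2b-f_b+o(|b|^{q+1})$, where $f(a,b)$ is a linear combination of $a^{-1}b^3$, $a^{1-p}b|b|^p$ and $a^{-2}b^4$ whose term of lowest degree in $b$ is $\beta a^{1-q}b|b|^q$.*

**Proof:** Near $t=0$, $\phi_{\theta p}(1,t)$ is a convergent power series in $t$ and $|t|^p$:
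$$-\phi_{\theta p}(1,t)=\kappa t-\tfrac12(p-1)\theta(1-\theta)t^2-\tfrac{\theta}{p}|t|^p+\cdots.$$
The omitted terms are multiples of $t^3$, $t|t|^p$ or $|t|^{2p}$, and only the last kind occurs if $\theta=1$. Substitute this into $\psi(a,b)=\frac12a^2\phi_{\theta p}(1,b/a)^2$ and differentiate termwise. For $p\ge2$, take $-f$ to be the sum of the terms whose degree in $b$ lies in $(2,q+2]$. □

Define
$$U^0(x,y)=\beta\sum_ix_i^{1-q}y_i|y_i|^q,\qquad D(x,y)=(q-1)\beta\sum_ix_i^{-q}|y_i|^{q+2},$$
$$G(x,y)=\frac{2D(x,y)}{\kappa^4\|My\|^2+\sigma\|y\|^2}.$$
For $p\ge2$, put also $U(x,y)=\sum_if(x_i,y_i)$. Note that $G$ is homogeneous of degree $q$ in $y$.

**Lemma 3.2** *For small $r>0$, the line search at $x$ terminates. Its steplength $s$ and the next iterate $x^+$ satisfy*
$$\lfloor(1-o(1))G\rfloor_\gamma\le s\le\lfloor(1+o(1))G\rfloor_\gamma,\qquad s\asymp r^q, \tag{3.1}$$
$$\Psi(x)-\Psi(x^+)\asymp sr^q\,\Psi(x)\asymp\Psi(x)^{1+q}, \tag{3.2}$$
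$$x^+=x+s(-\kappa^2y+h),\qquad h=\nabla_yU^0(x,y)+o(r^q). \tag{3.3}$$
*If $p\ge2$, then $h=\nabla_yU(x,y)+o(r^{q+1})$.*

**Proof:** Consider a trial $(s,\epsilon)=(\gamma^t,\eta^t)$ with direction $d$. By Lemma 3.1,
$$d=-\kappa^2y+O(r^q),\qquad \Psi(x)=\tfrac12\kappa^2r^2(1+o(1)),$$
and $\nabla^2\Psi=\kappa^2M^TM+o(1)$ along the trial segment. Since $\nabla\Psi=\nabla_a\Psi-M\nabla_b\Psi$ and $M$ is skew-symmetric,
$$\begin{aligned}\langle\nabla\Psi,d\rangle&=-\langle\nabla_a\Psi,\nabla_b\Psi\rangle-\epsilon\|\nabla_a\Psi\|^2+\epsilon\langle M\nabla_b\Psi,\nabla_a\Psi\rangle\\&=-\kappa^2D\,(1+o(1)+O(\epsilon)).\end{aligned}$$
Here we used $D\asymp r^{q+2}$. Hence
$$\Psi(x+sd)-(1-\sigma s^2)\Psi(x)=-\kappa^2sD\,(1+o(1)+O(\epsilon))+\tfrac12\kappa^2s^2(\kappa^4\|My\|^2+\sigma r^2)(1+o(1)).$$
Acceptance therefore forces $s=O(r^q)$. For such $s$ we have $\epsilon=o(1)$, and (2.1) reads $s\le(1+o(1))G$. This proves (3.1).

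The decrease in $\Psi$ is at least $\sigma s^2\Psi(x)$ by (2.1), and at most $Csr^{q+2}$ by the last display. This gives (3.2). The formulas for $h$ follow from Lemma 3.1, because $\epsilon\nabla_a\Psi=o(r^{q+1})$. □

Secondly, we pass to an averaged system. We measure time by
$$\tau_0=0,\qquad \tau_{k+1}=\tau_k+\Delta\tau_k,\qquad \Delta\tau_k=s_kr_k^q.$$
By (3.3) and $Py=0$,
$$u^+-u=\Delta\tau\,\big[(q+1)\beta V_{|\hat y|^q}(u)+o(1)\big],\qquad y^+=e^{-s\kappa^2M}y+sMh+O(s^2r). \tag{3.4}$$
Thus $y$ rotates quickly while $u$ drifts slowly. The drift will be described by
$$\dot u=(q+1)\beta\,V_{w(\tau)}(u),\qquad w(\tau)\in\mathcal W\ \text{ measurable}. \tag{3.5}$$

**Lemma 3.3** *Every compact $K\subset S^\circ$ lies in a compact $K'\subset S^\circ$ such that each solution of (3.5) starting in $K'$ is in the relative interior of $K'$ for all $\tau>0$.*

**Proof:** We choose small numbers $\delta_0,\delta_1,\dots$ successively, with $\delta_j\le\delta_{j-1}/2$, and put
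$$K'=\{u\in S:\operatorname{dist}(u,\Phi)\ge\delta_{\dim\Phi}\ \text{ for all nonempty proper faces }\Phi\text{ of }S\}.$$
This set contains $K$ if $\delta_0$ is small.

Suppose that $u\in K'$ and $\operatorname{dist}(u,\Phi)=\delta_j$, where $j=\dim\Phi$. Let $v$ be the nearest point of $\Phi$, and let $I$ be the set of coordinates vanishing on $\Phi$. All indices in $I$ are free.

If $j\ge1$, then $v$ is at distance at least $\delta_{j-1}/2$ from the relative boundary of $\Phi$. If $j=0$, then $v$ is a vertex. In both cases, for small $\delta_j$, the coordinates $u_i$ with $i\notin I$ have a positive lower bound independent of $\delta_j$.

The vector $u-v\in\ker M$ is orthogonal to the direction space $\{d\in\ker M:d_I=0\}$ of $\Phi$. Hence $\max_{i\in I}u_i\asymp\delta_j$. For all $w\in\mathcal W$ we obtain
$$\langle u-v,V_w(u)\rangle\ge\sum_{i\in I}w_iu_i^{2-q}-C\delta_j\ge C^{-1}\delta_j^{2-q}-C\delta_j .$$
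Since $q>1$, this is positive for small $\delta_j$. So every active constraint of $K'$ is strictly increasing along solutions. □

Under Assumption B we must also follow $z$. Put
$$a_j(u,z)=(q-1)\beta\rho_j^{-2}\sum_iu_i^{-q}\,\mathbb E_z\big[y_i|y_i|^q(P_jy)_i\big].$$
A single step changes $z$ by much more than $\Delta\tau$ in general. The next lemma removes this oscillation.

**Lemma 3.4** *Under Assumption B, there are functions $J_j(x)=\frac12\|P_jy\|^2(1+o(1))$ and continuous functions $Q_j(u,\hat y)$, $j=1,2$, such that $\mathbb E_zQ_j=-a_j(u,z)$ and*
$$\frac12\log\frac{J_j(x^+)}{J_j(x)}=\Delta\tau\Big[\frac12\kappa^4\omega_j^2\frac{s}{r^q}+Q_j(u,\hat y)+o(1)\Big]. \tag{3.6}$$

**Proof:** Fix $j$ and put $I_j=\frac12\|P_jy\|^2$. For a function $g$ on $\mathcal R$, let $\mathcal L_lg(y)=-\langle\nabla g(y),MP_ly\rangle$. By Lemma 3.2, $y^+=y-s\kappa^2My+sMh$, and so
$$I_j^+-I_j=s\,\mathcal L_jU(x,y)+\kappa^4\omega_j^2s^2I_j+o(sr^{q+2}). \tag{3.7}$$

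*Construction of a corrector.* For $\varphi\in\mathbb T^2$ let $R_\varphi=\exp(-\sum_l\varphi_lMP_l/\omega_l)$. Let $g_\nu(y)$ be the $\nu$th Fourier coefficient of $\varphi\mapsto g(R_\varphi y)$. Then $\mathcal L_lg_\nu=\mathrm i\nu_l\omega_lg_\nu$. Define
$$W(x,y)=\sum_{\nu\ne0}\frac{\nu_j\omega_j}{\nu\cdot\omega}\,U_\nu(x,y),$$
where the Fourier coefficients are taken in $y$ with $x$ fixed. Define $W^0$ from $U^0$ in the same way.

We check that the series converges in $C^1$. Polynomial terms of $U$ give finite sums, so it suffices to consider $g(y)=y_i|y_i|^p$ with $p>2$. Put $\alpha=\min\{1,p-2\}$. The vector $\nabla g_\nu(y)$ is a Fourier coefficient of $\varphi\mapsto R_\varphi^T\nabla g(R_\varphi y)$, and this map is bounded in $C^{2,\alpha}$ uniformly for $\|y\|\le1$. Hence
$$\sum_{N\le\|\nu\|<2N}\|\nabla g_\nu(y)\|^2\le CN^{-4-2\alpha}.$$
By (B1), the numbers $\nu\cdot\omega$ with $\|\nu\|<2N$, among which is $0$, are $C^{-1}N^{-1-\delta}$-separated. As in [13], this gives
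$$\sum_{0<\|\nu\|<2N}|\nu\cdot\omega|^{-2}\le CN^{2+2\delta}.$$
By the Cauchy–Schwarz inequality, the block $N\le\|\nu\|<2N$ of the differentiated series is $O(N^{\delta-\alpha})$. The dyadic blocks are summable if $\delta<\alpha$.

Thus $W$ is a finite sum of powers of the $x_i$ multiplied by real homogeneous $C^1$ functions of $y$. Its part of lowest degree is $W^0$, of degree $q+1$, and $(\mathcal L_1+\mathcal L_2)W=\mathcal L_jU$.

*Increment of the corrector.* Put $\tilde y=e^{-s\kappa^2M}y$ and $\{g,g'\}=\langle\nabla_yg,M\nabla_yg'\rangle$. Using (3.3), (3.4) and homogeneity, we get
$$\begin{aligned}
W(x,\tilde y)-W(x,y)&=\int_0^{s\kappa^2}\mathcal L_jU(x,e^{-tM}y)\,dt=s\kappa^2\mathcal L_jU(x,y)+O(s^2r^{q+1}),\\
W(x,y^+)-W(x,\tilde y)&=s\{W^0,U^0\}(x,y)+o(sr^{2q}),\\
W(x^+,y^+)-W(x,y^+)&=-s\kappa^2\langle\nabla_xW^0(x,y),y\rangle+o(sr^{q+2}).
\end{aligned}$$
Since $q\ge2$, all error terms are $o(sr^{q+2})$. If $q>2$, so is the whole second line.

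Put $J_j=I_j-\kappa^{-2}W$. The terms $s\mathcal L_jU$ cancel in the increment of $J_j$. Dividing this increment by $2I_j=\rho_j^2r^2$ gives (3.6), with
$$Q_j=\rho_j^{-2}\big[\langle\nabla_xW^0,y\rangle-\mathbf 1_{q=2}\,\kappa^{-2}\{W^0,U^0\}\big]\quad\text{evaluated at }(u,\hat y).$$

*The mean of $Q_j$.* The maps $R_\varphi$ are orthogonal and commute with $M$. Therefore, for $q=2$, the mean of $\{W^0,U^0\}$ is
$$\sum_{\nu\neq0}\frac{\nu_j\omega_j}{\nu\cdot\omega}\{U^0_\nu,U^0_{-\nu}\}.$$
This sum vanishes, since the multiplier is even in $\nu$ and the bracket is antisymmetric.

The function $P_ly$ has only the frequencies $\pm e_l$. There the multiplier is $1$ if $l=j$ and $0$ otherwise. Hence
$$\mathbb E_z\langle\nabla_xW^0,y\rangle=\mathbb E_z\langle\nabla_xU^0,P_jy\rangle=-\rho_j^2a_j.\qquad\square$$

The line search enters through the nondecreasing, right-continuous function
$$N_{u,z}(\zeta)=\mathbb E_z\lfloor\zeta G(u,y)\rfloor_\gamma,\qquad\text{which satisfies}\quad N_{u,z}(\gamma\zeta)=\gamma N_{u,z}(\zeta).$$
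Under Assumption B, the *full averaged system* consists of (3.5) with $w=w(z):=\mathbb E_z|y|^q$, together with
$$\dot z=\tfrac12\kappa^4(\omega_1^2-\omega_2^2)\mu-a_1(u,z)+a_2(u,z),\qquad N_{u,z}(\zeta-)\le\zeta\mu\le N_{u,z}(\zeta). \tag{3.8}$$
Here $\zeta(\tau)>0$ is Lipschitz continuous, $\mu(\tau)$ is measurable, and (3.8) holds almost everywhere. In particular,
$$0\le\mu\le\mathbb E_zG\le\frac{2(\rho_1^2a_1+\rho_2^2a_2)}{\kappa^4(\rho_1^2\omega_1^2+\rho_2^2\omega_2^2)}. \tag{3.9}$$

Expand $y_i|y_i|^q$ to first order in $\rho_2$, and use $(q+1)\Gamma_q=(q+2)\Gamma_{q+2}$. With $\beta'=(q-1)\beta\Gamma_{q+2}$, we find that as $z\to+\infty$,
$$a_1\to\beta'\sum_iu_i^{-q}\pi_{1i}^{q/2+1},\qquad a_2\to\beta'\,\frac{q+2}{2}\sum_iu_i^{-q}\pi_{1i}^{q/2}\pi_{2i}, \tag{3.10}$$
locally uniformly in $u$. The symmetric formulas hold as $z\to-\infty$. Consequently, on each compact subset of $S^\circ$ there is a bound $|\dot z|\le\Lambda$ that is independent of $z$.

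Along a run of the algorithm, put $\zeta_k=\gamma^{-\ell}(2\Psi(x^k)/\kappa^2)^{q/2}$, where the integer $\ell$ is chosen so that $\zeta_0\in(\gamma,1]$.

**Proposition 3.1** *Fix $T>0$. Consider a sequence of runs whose starting points have $u$ in a compact set $K\subset S^\circ$ and $0<r\to0$.*

*(i) Along a subsequence, the runs reach time $T$, and the linear interpolants of $\tau_k\mapsto u^k$ converge uniformly on $[0,T]$ to a solution of (3.5).*

*(ii) If Assumption B holds and the starting points also satisfy $|z|\le R$, then along a subsequence the interpolants of $(u^k,z_k,\zeta_k)$ converge uniformly to a solution of the full averaged system. Moreover $-\dot\zeta/\zeta\asymp1$, with constants depending only on $K$, the problem and the parameters.*

**Proof:** Take $K'$ from Lemma 3.3, a bound $\Lambda$ on $K'$, and a compact neighborhood $K''$ of $K'$ in $S^\circ$. Stop each run at time $T$, or when $u$ leaves $K''$, or, in case (ii), when $|z|$ exceeds $R+\Lambda T+1$. Until then the preceding estimates apply, because $\Psi$ decreases and $\Psi\asymp r^2$.

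By (3.2), (3.4) and (3.6), the increments of $u$, of $\log\zeta$ and of $\frac12\log(J_1/J_2)=z+o(1)$ are $O(\Delta\tau_k)$. Also $\max_k\Delta\tau_k\to0$. By the Arzelà–Ascoli theorem, we may assume that the stopping times converge and that these variables converge uniformly. We may also assume that the step functions with values $|\hat y^k|^q$ and $s_k/r_k^q$ on $[\tau_k,\tau_{k+1})$ converge weakly* to functions $w$ and $\mu$. The assertion on $\dot\zeta$ follows from (3.2).

Fix $L\ge1$, and divide the iterations into consecutive blocks with $\sum s_k\in[L,L+1]$. Each block has $\tau$-length $o(1)$. Within a block, $r$ changes by a factor $1+o(1)$, and $u$ and $\zeta$ change by $o(1)$. By (3.4), $y^k$ follows an orbit of $e^{-t\kappa^2M}$ up to an error $O(Lr^q)=o(r)$. So, up to $o(1)$, the $\Delta\tau_k$-weighted mean of a continuous function over a block is its time average along that orbit.

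Pass to the limit, and then let $L\to\infty$. Lemma 2.1(i) gives $w(\tau)\in\mathcal W$ almost everywhere, and (3.4) gives (3.5). In case (ii), Weyl's theorem gives
$$\sum_k\Delta\tau_k\,g(u^k,\zeta_k,\hat y^k)\to\int\mathbb E_{z(\tau)}\,g(u(\tau),\zeta(\tau),y)\,d\tau \tag{3.11}$$
on every subinterval and for every continuous $g$. Hence $w=w(z)$, and (3.6) gives the differential equation in (3.8).

It remains to bound $\mu$. By (3.1) and $\lfloor\gamma^{-\ell}v\rfloor_\gamma=\gamma^{-\ell}\lfloor v\rfloor_\gamma$, the number $\gamma^{-\ell}s_k=(1+o(1))\zeta_ks_k/r_k^q$ lies between
$$\lfloor(1-o(1))\zeta_kG(u^k,\hat y^k)\rfloor_\gamma\quad\text{and}\quad\lfloor(1+o(1))\zeta_kG(u^k,\hat y^k)\rfloor_\gamma .$$
For small $\delta>0$, average $\lfloor\lambda\zeta G\rfloor_\gamma$ over $\lambda\in[1-2\delta,1-\delta]$ and over $\lambda\in[1+\delta,1+2\delta]$. This produces continuous lower and upper bounds. Applying (3.11) to them yields
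$$N_{u,z}((1-2\delta)\zeta)\le\zeta\mu\le N_{u,z}((1+2\delta)\zeta)\quad\text{a.e.}$$
Now let $\delta\to0$.

Finally, the limit stays in $K'$ by Lemma 3.3, and in case (ii) it satisfies $|z|\le R+\Lambda T$. So the runs far enough along the subsequence are not stopped before time $T$. □

Thirdly, we identify the possible limits.

**Theorem 3.1** *Let Assumption A hold, with any parameters allowed in Algorithm 2.1. For each compact $K\subset S^\circ$ there is $r_*>0$ with the following property. If $u^0\in K$ and $0<\|F(x^0)\|\le r_*$, then:*

*(i) the sequence $\{x^k\}$ is infinite and bounded, its accumulation points lie in $S^\circ$, and $\Psi(x^k)\asymp k^{-1/q}$ as $k\to\infty$;*

*(ii) if $\{x^k\}$ converges, its limit belongs to $\mathcal C$;*

*(iii) if $\mathcal C$ is a single point, then $\{x^k\}$ converges to it. In particular, $x^k\to c^1$ if $M$ has rank two.*

**Proof:** (i) Take $K'$ and $K''$ as above. Suppose that $u^k\in K'$ and that $r_k>0$ is small enough. Then $u$ stays in $K''$ up to the first index $l$ with $\tau_l\ge\tau_k+1$, and $u^l\in K'$. Otherwise, a sequence of counterexamples with $r_k\to0$ would, by Proposition 3.1, produce a solution of (3.5) contradicting Lemma 3.3.

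Since $\Psi\asymp r^2$ decreases, this step can be repeated indefinitely when $r_*$ is small. Thus $u^k\in K''$ for all $k$. By (3.2), $\Psi(x^{k+1})^{-q}-\Psi(x^k)^{-q}\asymp1$. This proves (i), and also shows that
$$\Delta\tau_k\asymp1/k. \tag{3.12}$$

(ii) If $x^k\to x^*$, apply Proposition 3.1 to the tails of the run. We obtain the constant solution $u\equiv x^*$, so $V_w(x^*)=0$ for some $w\in\mathcal W$.

(iii) Let $\mathcal C=\{c\}$. By (2.3), every solution of (3.5) satisfies $\|u(T)-c\|\le e^{-T/C}\operatorname{diam}S$. Apply Proposition 3.1 to tails that begin $T$ time units before any given subsequence of iterates. This gives $\limsup_k\|x^k-c\|\le e^{-T/C}\operatorname{diam}S$, and $T$ is arbitrary. □

Finally, we show that under Assumption B no center can be a limit. This requires three lemmas. The first keeps both components of the residual present.

**Lemma 3.5** *Let Assumption B hold and let $K'$ be as in Lemma 3.3. For each $R$ there are $R'\ge R$ and $T>0$ such that every solution of the full averaged system with $u(0)\in K'$ and $|z(0)|\le R'$ satisfies $|z(T)|<R'$.*

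**Proof:** By (3.8)–(3.10), as $z\to+\infty$,
$$\dot z\le a_2-\min\{1,\omega_2^2/\omega_1^2\}\,a_1+o(1).$$
By (B3) and (3.10), the right side is bounded above by a negative constant when $z$ is large and $u$ is near $c^1$. Moreover, (2.3) gives
$$\frac{d}{d\tau}\|u-c^1\|^2\le-C^{-1}\|u-c^1\|^2+C\|w(z)-\Gamma_q\pi_1^{q/2}\|,$$
and the last term tends to zero as $z\to+\infty$. The symmetric statements hold as $z\to-\infty$.

Hence there are $R_0,T_0,\varepsilon_0>0$ with the following property. On any time interval where $|z|\ge R_0$, we have $\frac{d}{d\tau}|z|\le-\varepsilon_0$ after the first $T_0$ time units. Choose
$$R'>\max\{R,\ R_0+\Lambda T_0\},\qquad T>T_0+(R'+\Lambda T_0)/\varepsilon_0.$$
The solution reaches $|z|\le R_0$ before time $T$. From then on it satisfies $|z|\le R_0+\Lambda T_0<R'$. □

The second lemma shows that the center moves when $z$ moves.

**Lemma 3.6** *Under Assumption B, no $u\in S^\circ$ satisfies $V_{w(z)}(u)=0$ for all $z$ in a nondegenerate interval.*

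**Proof:** Let $H(t)$ be the mean of $|1+te^{\mathrm i\varphi}|^q$ over $\varphi$. For free $i$, put $\lambda_i=(\pi_{2i}/\pi_{1i})^{1/2}$. Averaging first over the common phase of the two components gives
$$w_i(z)=\Gamma_q\rho_1^q\pi_{1i}^{q/2}H(\lambda_ie^{-z}).$$
Thus a counterexample would satisfy
$$\sum_{i\ \rm free}H(\lambda_it)\,v_i=0,\qquad v_i=\pi_{1i}^{q/2}u_i^{1-q}Pe_i, \tag{3.13}$$
for $t$ in an interval. We claim that (3.13) then holds for all $t>0$.

We have $H(t)=t^qH(1/t)$. By Parseval's identity,
$$H(t)=\sum_{l\ge0}\binom{q/2}{l}^2t^{2l}={}_2F_1(-q/2,-q/2;1;t^2)\qquad(0\le t<1).$$
If $q$ is an even integer, then $H$ is a polynomial and the claim is clear.

Otherwise, the series has radius of convergence one and nonnegative coefficients, so it is singular at $t=1$. By the hypergeometric equation, each of the restrictions of $H$ to $(0,1)$ and $(1,\infty)$ continues holomorphically to the open first quadrant. Each continuation extends across every positive number except $1$.

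Shrink the interval so that it contains no point $1/\lambda_i$. The continuation of $H(\lambda_it)$ from this interval is then singular on the positive axis exactly at $1/\lambda_i$. So the functions belonging to distinct values of $\lambda_i$ are linearly independent on the interval. Their vector coefficients in (3.13) must vanish, which proves the claim.

Letting $t\to0$ in (3.13) gives $u=c^1$. Dividing by $t^q$ and letting $t\to\infty$ gives $u=c^2$. This contradicts (B2). □

The third lemma shows that averaging cannot hide the jumps of the backtracking rule, however close $\gamma$ is to one.

**Lemma 3.7** *Under Assumption B, for all $u\in S^\circ$ and $z\in\Re$, the function $N_{u,z}$ is not locally Lipschitz continuous on $(0,\infty)$.*

**Proof:** Since $q\ge2$, the function $G(u,\cdot)$ is positive and $C^4$ on the two-dimensional torus. It has a critical point at which the Hessian is not definite. Otherwise all its critical points would be isolated and of index $+1$, contradicting the Poincaré–Hopf theorem.

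Let $G_0$ be the corresponding critical value, and let $A(\delta)$ be the normalized area of $\{|G-G_0|<\delta\}$. At a nondegenerate saddle, the Morse lemma gives $A(\delta)\ge C^{-1}\delta\log(1/\delta)$. At a degenerate critical point, $|G-G_0|\le C(v_1^2+|v_2|^3)$ in suitable local coordinates, so $A(\delta)\ge C^{-1}\delta^{5/6}$. In both cases $A(\delta)/\delta\to\infty$ as $\delta\to0$.

On the set $\{|G-G_0|<\delta\}$ we have $G/(G_0+\delta)<1<G/(G_0-\delta)$. Therefore
$$N_{u,z}\Big(\frac1{G_0-\delta}\Big)-N_{u,z}\Big(\frac1{G_0+\delta}\Big)\ge(1-\gamma)A(\delta),$$
while the two arguments differ by $O(\delta)$. □

**Theorem 3.2** *Let Assumptions A and B hold, with any $\sigma,\gamma,\eta$ allowed in Algorithm 2.1. For each compact $K\subset S^\circ$ and each $R>0$, there is $r_*>0$ with the following property. If*
$$u^0\in K,\qquad 0<\|F(x^0)\|\le r_*,\qquad |z_0|\le R,$$
*then $\{x^k\}$ is bounded and $\Psi(x^k)\to0$, but $\{x^k\}$ does not converge. More precisely, there are $\delta>0$ and $B>1$ such that*
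$$\max_{k\le l\le Bk}\|x^l-x^k\|\ge\delta\qquad\text{for all large }k. \tag{3.14}$$

**Proof:** Theorem 3.1(i) gives boundedness and $\Psi(x^k)\to0$. Repeat its first argument with the set $K'\times[-R',R']$ and the time $T$ of Lemma 3.5, using Proposition 3.1(ii). For small $r_*$, this shows that $\{z_k\}$ is also bounded.

Suppose that (3.14) fails for all $\delta$ and $B$. Then there are $k_j\to\infty$ and $B_j\to\infty$ such that the diameter of $\{x^l:k_j\le l\le B_jk_j\}$ tends to zero. By (3.12), the $\tau$-lengths of these pieces tend to infinity. Proposition 3.1(ii) therefore yields a solution of the full averaged system with $u$ constant, on a time interval as long as we wish. We take it so long that $\zeta$ decreases from $\zeta(0)$ to below $\gamma\zeta(0)$.

Since $\dot u=0$, we have $V_{w(z(\tau))}(u)=0$ for all $\tau$. The function $z(\tau)$ is continuous, so it is constant by Lemma 3.6. As $\omega_1\ne\omega_2$, the differential equation in (3.8) now forces $\mu$ to equal a constant $\mu_*$ almost everywhere.

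The map $\tau\mapsto\zeta(\tau)$ is bi-Lipschitz, and $N_{u,z}$ has at most countably many jumps. Hence the inequalities in (3.8) give
$$N_{u,z}(\zeta)=\mu_*\zeta\qquad\text{for almost all }\zeta\in[\gamma\zeta(0),\zeta(0)].$$
The relation $N_{u,z}(\gamma\zeta)=\gamma N_{u,z}(\zeta)$ and monotonicity extend this identity to all $\zeta>0$. This contradicts Lemma 3.7. □

## 4 An Explicit Linear Program

The primal-dual optimality conditions of (1.1) form the NCP in $x=(\xi,\lambda)\in\Re^3\times\Re^2$ with $F(x)=M(x-\bar x)$, where
$$M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad A=\begin{pmatrix}1&1&1\\1&2&-3\end{pmatrix},\qquad \bar x=(5,5,5,1,1)^T.$$
Its solution set is the segment
$$S=\{(5-5t,\ 5+4t,\ 5+t,\ 1,\ 1)^T:\ -5/4\le t\le1\}.$$

**Corollary 4.1** *Apply Algorithm 2.1 to this problem with any $p\ge2$, $\theta\in(0,1]$, $\sigma\in(0,1)$ and $0<\gamma<\eta<1$. There is an open set $\Omega\subset\Re^5$, of Lebesgue density one at every point of $S^\circ$, such that for each $x^0\in\Omega$ the accumulation points of $\{x^k\}$ form a subsegment of $S^\circ$ of positive length.*

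**Proof:** The rows of $A$ are orthogonal. Hence $\omega_1=\sqrt3$, $\omega_2=\sqrt{14}$, and
$$\pi_1=(\tfrac13,\tfrac13,\tfrac13,1,0),\qquad \pi_2=(\tfrac1{14},\tfrac4{14},\tfrac9{14},0,1).$$
The free indices are $1,2,3$, so Assumption A holds.

For $\nu\ne0$, the number $3\nu_1^2-14\nu_2^2$ is a nonzero integer. Thus $|\nu\cdot\omega|\ge(\sqrt3|\nu_1|+\sqrt{14}|\nu_2|)^{-1}$, which gives (B1).

Since $(1,1,1)$ is orthogonal to $(-5,4,1)$, we have $c^1=\bar x$. The parameter $t$ of $c^2$ is the zero of the decreasing function
$$g(t)=-5(5-5t)^{1-q}+4\cdot2^q(5+4t)^{1-q}+3^q(5+t)^{1-q}.$$
Clearly $g(0)>0$. Since $q\ge2$,
$$g(4/5)=-5+8(10/41)^{q-1}+3(15/29)^{q-1}\le-5+\tfrac{80}{41}+\tfrac{45}{29}<0.$$
So the zero lies in $(0,4/5)$, which proves (B2). It also follows that $c^2_1>1$ and $c^2_2,c^2_3>5$. Hence $\sqrt{\pi_{2i}}/c^2_i\le14^{-1/2}$ for $i\le3$.

In (B3), only the indices $i\le3$ contribute to the left side.

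- For $j=1$, the left side is $\frac{q+2}{2}75^{-q/2}\le\frac2{75}$. The index $i=4$ alone contributes $1$ to the right side.
- For $j=2$, the left side is at most $\frac{q+2}{2}14^{-q/2}\le\frac2{14}$. The index $i=5$ alone contributes $\frac3{14}$ to the right side.

Thus Assumption B holds.

Let $\Omega$ be the union, over all $K$ and $R$, of the interiors of the sets of starting points in Theorem 3.2. For $x^*\in S^\circ$, the condition $|z|\le R$ defines a cone with vertex $x^*$. The fraction of a ball about $x^*$ that lies outside this cone tends to zero as $R\to\infty$. Hence $\Omega$ has density one at $x^*$.

For $x^0\in\Omega$, the accumulation points form a compact subset of $S^\circ$, which is connected because $\|x^{k+1}-x^k\|\to0$. By Theorem 3.2 it is not a single point. □

## 5 Some Final Remarks

Under Assumption A, a starting point arbitrarily close to a positive solution, but not itself a solution, does not keep the method near that solution in general. The rotating residual drives the iterates toward a center. In rank two this center is fixed. Under Assumption B it depends on the balance between the two components of the residual, and the geometric grid of steplengths prevents that balance from settling.

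Gu and Lu [9] observed faster convergence for larger $p$ in their tests with $\theta=0.5$. Theorem 3.1(i) shows that this is not a general rule. In its setting, the exponent of the decay of $\Psi(x^k)$ is $1/2$ for all $p\ge2$ when $\theta<1$. When $\theta=1$ it is $1/p$, which worsens as $p$ grows.

All results here are asymptotic and concern starting points near $S^\circ$. We have not estimated the amplitude $\delta$ in (3.14), and we report no computations. Since the motion takes place on the time scale $\log k$, a short run may appear to converge. The nonconvergence proof uses $p\ge2$ to construct the corrector, and it uses the two-dimensionality of the torus in Lemma 3.7. We leave open the cases $1<p<2$ and general rank above four, as well as the question whether a steplength depending continuously on $x$ restores convergence.

## References

[1] I. Adler, R.D.C. Monteiro, Limiting behavior of the affine scaling continuous trajectories for linear programming problems, Math. Program. 50 (1991): 29–51.

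[2] S. Arora, Z. Li, A. Panigrahi, Understanding gradient descent on edge of stability in deep learning, arXiv:2205.09745.

[3] H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods, Math. Program. 137 (2013): 91–129.

[4] M. Benaïm, J. Hofbauer, S. Sorin, Stochastic approximations and differential inclusions, SIAM J. Control Optim. 44 (2005): 328–348.

[5] J. Bolte, C.W. Combettes, E. Pauwels, The iterates of the Frank-Wolfe algorithm may not converge, arXiv:2202.08711.

[6] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.

[7] J.-S. Chen, H.-T. Gao, S.H. Pan, An R-linearly convergent derivative-free algorithm for nonlinear complementarity problems based on the generalized Fischer-Burmeister merit function, J. Comput. Appl. Math. 232 (2009): 455–471.

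[8] C. Geiger, C. Kanzow, On the resolution of monotone complementarity problems, Comput. Optim. Appl. 5 (1996): 155–173.

[9] W.-Z. Gu, L.-Y. Lu, The linear convergence of a derivative-free descent method for nonlinear complementarity problems, manuscript, October 9, 2013.

[10] J. Hofbauer, K. Sigmund, Evolutionary Games and Population Dynamics, Cambridge University Press, 1998.

[11] S.L. Hu, Z.H. Huang, J.-S. Chen, Properties of a family of generalized NCP-functions and a derivative free algorithm for complementarity problems, J. Comput. Appl. Math. 230 (2009): 69–82.

[12] O.L. Mangasarian, M.V. Solodov, A linearly convergent derivative-free descent method for strongly monotone complementarity problems, Comput. Optim. Appl. 14 (1999): 5–16.

[13] H. Rüssmann, On optimal estimates for the solutions of linear partial differential equations of first order with constant coefficients on the torus, Lecture Notes in Phys. 38, Springer, 1975, 598–624.

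[14] J.A. Sanders, F. Verhulst, J. Murdock, Averaging Methods in Nonlinear Dynamical Systems, 2nd ed., Springer, 2007.

[15] K. Yamada, N. Yamashita, M. Fukushima, A new derivative-free descent method for the nonlinear complementarity problem, in: Nonlinear Optimization and Related Topics, Kluwer, 2000, 463–489.
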